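# The Price of Validation in Shotgun Assembly

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler, Bresler and Tse determined a coverage depth at which their algorithm MultiBridging reconstructs a genome, and asked whether an assembler can be this economical while also confirming that its answer is right. We find the exact worst-case cost of such confirmation. The setting is error-free reads sampled uniformly from a circular genome, for small error probabilities and genomes much longer than a read. The assembler may abstain, but it must rarely be wrong on *any* genome within a given length bound. If this bound is exact, validation is asymptotically free. If it can exceed the true length by a factor $\rho$, the coverage must be multiplied by $11.618\ldots$ for $1<\rho<3/2$ and by $34.71\ldots$ for $3/2\le\rho<2$. No factor suffices for $\rho\ge2$. The lower bounds hold for all algorithms, and polynomial-time algorithms match the three finite constants for arbitrary repeat structure.

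## 1 Introduction

### 1.1 Problem statement

Whether a genome can be assembled depends on its repeats, and these are unknown until it has been assembled. A guarantee conditional on the repeats therefore does not tell a user whether to believe a particular output. Bresler, Bresler and Tse [1, Section 5] raise this difficulty, and ask for algorithms that combine optimal data requirements with a measure of confidence. We determine how far the two aims are compatible.

We use the Poisson form of their model. A *genome* $s$ is a circular sequence over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, taken up to rotation, of length $|s|\ge L\ge3$. It is *primitive* if it is not a power of a shorter sequence. Reads are error-free substrings of length $L$ with independent uniform starting positions. Their number is Poisson with mean $N$. The target error probability is $\epsilon$, and throughout
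$$h:=\ln(1/\epsilon).$$

We recall the terms of [1]. A *repeat* is a pair of occurrences of a word that cannot be jointly extended in either direction. A *triple repeat* is defined likewise, with three occurrences. Two repeats are *interleaved* if their starting positions alternate around the circle. An occurrence is *bridged* if a read covers it and one more base on each side. By [1, Theorem 6], the polynomial-time algorithm MultiBridging returns a primitive genome $s$ whenever

- (a) in each pair of interleaved repeats, at least one of the four copies is bridged;
- (b) every copy of every triple repeat is bridged;
- (c) the reads cover $s$, in the sense that any two adjacent positions lie in a common read.

Let $N_{\rm MB}(s)=N_{\rm MB}(s,L,\epsilon)$ be the least $N$ at which (a)–(c) hold with probability at least $1-\epsilon$, or $\infty$ if there is none.

Our assemblers receive the reads, the parameters $N,L,\epsilon$, and an upper bound $\hat G$ on the genome length. They output a genome or abstain. An assembler is **valid** if, for every genome $t$ with $|t|\le\hat G$, reads from $t$ lead it to output a genome other than $t$ with probability at most $\epsilon$. Nothing is assumed about the repeats of $t$ or about the adequacy of $N$.

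Fix $\rho\ge1$. A factor $c$ is *achievable* if there are constants $\epsilon_0>0$ and $M$, and an assembler, such that whenever $\epsilon\le\epsilon_0$ and $\hat G\ge ML$:

1. the assembler is valid for every $N$;
2. it reconstructs $s$ with probability at least $1-\epsilon$, for every primitive $s$ with $\hat G/\rho\le|s|\le\hat G$ and $N\ge c\,N_{\rm MB}(s)$.

The **price of validation** $\pi(\rho)$ is the infimum of the achievable factors. The constants $\epsilon_0$ and $M$ may depend only on $c$ and $\rho$. In particular, $\epsilon$ need not shrink as the genome grows.

Later algorithms with guarantees in the style of [1], for overlap graphs [2] and noisy reads [3], also assume conditions on the true genome. Omnitigs [4] are correct for every genome that is a covering walk of a given graph. Bankevich [5] computes optimal contigs in a deterministic model that takes copy-number constraints as input. In practice, assemblies are checked with Myers's A-statistic [6], other diagnostics [7], and likelihood scores [8]. To our knowledge, no earlier work bounds the probability of a wrong complete assembly uniformly over genomes, or finds the coverage that such a bound requires.

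### 1.2 Results

Define
$$\kappa_1:=\max_{0\le\theta\le1}\,(1+\theta-2^\theta)=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots,$$
$$\kappa_2:=\max_{0\le\theta\le1}\,\big(2-(4/3)^\theta-(2/3)^\theta\big)=0.02880\ldots.$$

**Theorem 1.** *In the model above,*
$$\pi(\rho)=\begin{cases}1&\rho=1,\\ 1/\kappa_1=11.618\ldots&1<\rho<3/2,\\ 1/\kappa_2=34.71\ldots&3/2\le\rho<2,\\ \infty&\rho\ge2.\end{cases}$$
*For $\rho<2$, every factor greater than $\pi(\rho)$ is achieved in polynomial time.*

So the question of [1] has a positive answer when the length is known exactly, and a negative answer under any fixed relative uncertainty. The genomes that force the extra coverage are easy to assemble. Each has one long repeat, and no long triple or interleaved repeats.

The lower bounds, in Section 2, come from tests between two genomes. The harder part is to show that nothing worse can happen. A valid assembler must exclude exponentially many alternatives, and must do so with the same reads that selected its candidate. Section 3 gives the algorithms, and Section 4 discusses the scope of the results. Proofs are in the appendices.

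## 2 Lower bounds

The repeat-based lower bound of [1] uses two genomes under which the observed reads are equally likely. Validation is also obstructed by genomes that produce the same reads at different frequencies. In this section $G=|s|$.

### 2.1 Reweighting bound

Call $t$ a *reweighting* of $s$ by $f$ if a read from $t$ has the law of a read from $s$ that starts at position $i$ with probability $f(i)/G>0$. Put
$$C(f):=\max_{0\le\theta\le1}\Big(1-\frac1G\sum_i f(i)^\theta\Big).$$

**Lemma 2.** *Let $t\ne s$ be a reweighting of $s$ by $f$, with $|t|\le\hat G$. If a valid assembler reconstructs $s$ with probability at least $1-\epsilon$, then $N\,C(f)\ge\frac12\ln\frac1{4\epsilon}$. For fixed $s,t,L$ and $\epsilon\to0$, moreover, $N\,C(f)\ge(1-o(1))h$.*

### 2.2 Tandem duplications

An isolated long repeat does not trouble MultiBridging. However, it permits a duplication that creates no new reads.

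**Theorem 3.** *Suppose a word of length $L-1$ occurs in $s$ at two positions $p$ apart, where $0<p<G$ and $G+p\le\hat G$. A valid assembler that reconstructs $s$ with probability at least $1-\epsilon$ needs*
$$N\ge\frac{G}{2\kappa_1p}\ln\frac1{4\epsilon}.$$
*For fixed $s,L$ and $\epsilon\to0$, it needs $N\ge(1-o(1))\,Gh/(\kappa_1p)$.*

The effect is visible at ordinary error levels. A tandem array of period $p<L-1$ and length $L-1+p$ contains a triple repeat of length $L-1-p$. At $\epsilon=1\%$, the estimate in [1] for bridging all three copies is $N=(G/p)\ln300\approx5.7\,G/p$. The first bound of Theorem 3 is about $18.7\,G/p$.

### 2.3 Extremal genomes

The factor $1/\kappa_1$ arises from a genome $UUZ$ with $|U|=L$, which must be told apart from $UUUZ$.

For larger $\rho$, consider $XPXQ$, with $X$ long and $|P|=|Q|$ short. The genome $XPXPXQ$ is $3/2$ times as long. It yields reads inside $X$ at exactly the same rate, and changes the rates at $P$ and $Q$ only by the factors $4/3$ and $2/3$. This gives $1/\kappa_2$. The genome $XPXPXQXQ$ is twice as long and changes no rate at all.

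**Theorem 4.** *For every $\rho\ge1$, the price $\pi(\rho)$ is at least the value stated in Theorem 1.*

## 3 Towards optimal validation

Both of our algorithms obtain a candidate from MultiBridging and then test it. They abstain if MultiBridging returns no genome within its polynomial time bound.

### 3.1 Background

Let $n_s(w)$ be the number of occurrences of a word $w$ in $s$. We use the following terms.

- A word $w$ is **heavy** in $s$ if $n_s(w)\ge3$. The empty word is heavy.
- A **bridge** of $s$ is a word $awb$ occurring in $s$, where $a,b$ are letters and $w$ is heavy.
- The **slack** of a word $x$ is $\delta(x):=L-|x|+1$. The reads covering a given occurrence of $x$ are those that start in an arc of $\delta(x)$ positions, its **window**, which is empty if $|x|>L$. The *windows of $s$* are the windows of all occurrences of its bridges.
- A **twin** is a word $X$ that occurs exactly twice, as $aXb$ and $a'Xb'$ with $a\ne a'$ and $b\ne b'$. It is **spanned** if some read contains $aXb$ or $a'Xb'$.
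- If $v$ is the shortest non-heavy prefix of this twin, then $av$ and $a'v$ are its **entrances**. Each is a bridge and occurs exactly once in $s$.

The reads **support** $s$ if every read occurs in $s$, every bridge of $s$ occurs in a read, and no two unspanned twins are interleaved. Unlike (a)–(c), this can be checked without knowing where the reads came from.

**Lemma 5.** *Let $s$ be primitive and $\epsilon\le1/2$.*

*(i) Reads from $s$ that satisfy (a)–(c) support $s$.*

*(ii) If $\lambda_0\ge N_{\rm MB}(s)/|s|$, then every window $W$ of $s$ has $\lambda_0|W|\ge h$, and every family of pairwise disjoint windows of $s$ has $\sum_W e^{-\lambda_0|W|}\le2\epsilon$.*

The next statement lists the ways in which a supported candidate can be wrong. It adapts the uniqueness argument of Ukkonen [9] and Pevzner [10]. What matters here is that the repeat conditions concern only the candidate.

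**Theorem 6.** *Suppose reads from a genome $t$ support a primitive genome $s\ne t$. Then either $|t|>|s|$, or $t$ contains a word $awb$ that is absent from $s$ although $w$ is heavy in $s$.*

### 3.2 LengthCheck

Knowing the length removes the first alternative of Theorem 6. To control the second, the algorithm checks that the candidate's own windows would rarely be empty.

> **Algorithm 1: LengthCheck.** Parameter $\gamma>0$. Put $\lambda=N/\hat G$ and $\lambda_0=\lambda/(1+\gamma)$.
>
> 1. Run MultiBridging to obtain a candidate $s$.
> 2. Abstain unless $|s|=\hat G$ and $s$ is primitive and supported.
> 3. Scan the windows of $s$ in order of increasing length. Add each to a family $\mathcal V$ if it is disjoint from those already added.
> 4. Output $s$ if every window has $\lambda_0|W|\ge h$ and $\sum_{V\in\mathcal V}e^{-\lambda_0|V|}\le2\epsilon$. Otherwise abstain.

**Theorem 7.** *For every $\gamma>0$, LengthCheck achieves the factor $1+\gamma$ at $\rho=1$.*

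Step 4 may look circular, since it computes the risk of error from a candidate that could be wrong. The proof rests on a dichotomy for the true genome. If the total risk of its dangerous words is small, none of them is likely to be missed. If it is large, most of that risk shows up in the reads, hence in the candidate, and Step 4 rejects.

### 3.3 DepthCheck

For $\rho>1$ the true genome may be longer than the candidate, so reads must be counted. Step 3 below is the A-statistic test of Myers et al. [6] for one copy against two, applied to entrances.

Let $\Gamma(s)$ be the de Bruijn graph whose nodes are the $(K-1)$-mers of $s$ and whose edges are its distinct $K$-mers. A *segment* is a maximal path whose inner nodes have in-degree and out-degree one. If $\Gamma(s)$ is a cycle, it counts as one segment. A twin is *long* if its length is at least $K-1$. Write $Y(x)$ for the number of reads containing a word $x$.

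> **Algorithm 2: DepthCheck.** Parameters $1<\rho<2$ and $\gamma,\eta>0$. Put $c=(1+\gamma)/\kappa_1$ if $\rho<3/2$, and $c=(1+\gamma)/\kappa_2$ otherwise. Put $g=\lceil3h\hat G/N\rceil$ and $K=L-g+1$.
>
> 1. Split the reads into two halves by fair coin tosses. Run MultiBridging on the first half to obtain $s$, and put $\lambda=N/|s|$. The remaining steps use *all* the reads.
> 2. Abstain unless $\hat G/\rho\le|s|\le\hat G$, $s$ is primitive and supported, and every bridge $x$ has $\lambda\delta(x)\ge ch$.
> 3. Abstain if an entrance $x$ of a long twin has $Y(x)>\lambda\delta(x)/\ln2$.
> 4. If $\rho\ge3/2$, abstain if the entrances $x,x'$ of a long twin, in either order, have $(4/3)^{Y(x)}(2/3)^{Y(x')}>1$.
> 5. Let $p_j$ be the fraction of positions of $s$ whose $K$-mer lies in segment $j$. Let $Y_j$ count the reads whose first $K$-mer lies there. Output $s$ if $\sum_j|Y_j-Np_j|\le\eta N$. Otherwise abstain.

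**Theorem 8.** *For every $1<\rho<2$ and $\gamma>0$, there is $\eta>0$ for which DepthCheck achieves the factor $c$.*

Testing only on fresh reads would add $N_{\rm MB}$ to the cost and lose the sharp constant. We can reuse reads because the second half eliminates, with high probability, any candidate whose graph differs from that of the true genome. All remaining candidates lead to the *same* tests in Steps 3–5, so no union bound over candidates is needed.

### 3.4 Gap to lower bound, and complexity

Letting $\gamma\to0$ in Theorems 7 and 8 leaves no gap to Theorem 4. Besides running MultiBridging, the algorithms count $O(\hat GL)$ substrings of the candidate, and examine its twins, its windows and one de Bruijn graph. This takes time polynomial in $\hat G$ and the total length of the reads. Theorem 1 follows.

## 4 Discussions and extensions

The price is a worst-case ratio, and particular genomes may be cheaper to validate. We do not claim that $N_{\rm MB}$ is optimal for every genome. On our extremal examples, however, it comes arbitrarily close to the number of reads needed just to cover the sequence. The extra factor there is entirely due to validation.

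**Finite error levels.** Theorem 1 concerns small $\epsilon$. The thresholds $\epsilon_0$ in our proofs do not depend on the genome, but we have not optimized them. The first bound of Theorem 3 holds at every $\epsilon$.

**Duplicated genomes.** The examples for $\rho\ge3/2$ consist almost entirely of two copies of one sequence. The factor $11.618\ldots$ needs only one tandem duplication of one read length.

**Other read models.** The upper bounds use error-free reads, uniform sampling and a single strand. The price under noise, coverage bias or mate pairs remains open.

## A Lower bounds on coverage depth

### A.1 Proof of Lemma 2

Let $\mathbb P_0,\mathbb P_1$ be the laws of Poisson processes on the positions of $s$, with intensities $N/G$ and $Nf(i)/G$. Reading $s$ at the sampled positions produces reads from $s$ under $\mathbb P_0$, and reads from $t$ under $\mathbb P_1$. Asking whether the assembler outputs $s$ is therefore a test between the two laws, with both errors at most $\epsilon$.

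Multiplying over positions gives
$$\sum\mathbb P_0^{1-\theta}\mathbb P_1^\theta=\exp\Big(-N\Big(1-\frac1G\sum_if(i)^\theta\Big)\Big).$$
At $\theta=1/2$, Cauchy–Schwarz on the acceptance and rejection regions bounds the left side by $2\sqrt\epsilon$. This is the first claim.

Chernoff's theorem [11] states that the least total error in testing two fixed laws $\nu_0,\nu_1$ from $n$ independent samples is $e^{-(C+o(1))n}$, where $C=-\min_{0\le\theta\le1}\ln\sum\nu_0^{1-\theta}\nu_1^\theta$. Our processes can be obtained by thinning the union of $\lceil N\rceil$ independent processes of total mean one, for which $C=C(f)$. This gives the second claim. ∎

### A.2 Proof of Theorem 3

Let the word occur at $i$ and $i+p$. The $L$-mers at $i,\dots,i+p-1$ form a closed walk in the de Bruijn graph with $L$-mers as edges. Let $t$ follow $s$ but traverse this walk twice, so that $|t|=G+p$.

Put $u=p/G$. Then $t$ reweights $s$ by $2/(1+u)$ at these $p$ positions and by $1/(1+u)$ elsewhere. Since $(1+u)^\theta\le1+\theta u$,
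$$1-\frac1G\sum_if(i)^\theta=1-\frac{1+(2^\theta-1)u}{(1+u)^\theta}\le\frac{(1+\theta-2^\theta)u}{1+\theta u}\le\kappa_1u.$$
Apply Lemma 2. ∎

### A.3 Proof of Theorem 4

Fix large integers $\ell$ and $M$. A *tile* is a word of length $k$ consisting of $\mathtt T$ followed by letters from $\{\mathtt A,\mathtt C,\mathtt G\}$. Take $k$ large enough to supply the distinct tiles used below, and put $L=\ell k$. Define
$$s_1=UUZ,\qquad s_2=XPXQ.$$
Here $U$ has $\ell$ tiles, $Z$ and $X$ have $M\ell$ tiles each, and $P,Q$ are single tiles. All tiles in these five blocks are different. Both genomes are primitive and have length $G\ge ML$.

Every substring of length at least $2k$ contains a whole tile, and tiles occur only at tile boundaries. So each genome has just one repeat of length at least $2k$, and no triple repeat that long. Conditions (a)–(c) thus hold if every arc of $L-2k$ positions contains a read start. By the union bound,
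$$N_{\rm MB}\le\frac{G(h+\ln G)}{L-2k}.\tag{1}$$

Let $c$ be achievable at $\rho$, and take $M$ at least as large as the constant in that definition. In each case below we let $\epsilon\to0$ with the genome fixed.

*Case $\rho=1$.* Use $s_1$ and $\hat G=G$. Change one letter to obtain $t$, and use the same read starts in both genomes. With probability $e^{-NL/G}$ no read covers that letter and the reads coincide. Hence $2\epsilon\ge e^{-NL/G}$, and (1) gives $c\ge1-2/\ell$.

*Case $\rho>1$.* Use $s_1$ and $\hat G=G+L$, which is at most $\rho G$ for large $M$. Theorem 3 with $p=L$ gives $c\ge(1-2/\ell)/\kappa_1$.

*Case $\rho\ge3/2$.* Use $s_2$, $\hat G=3G/2$ and $t=XPXPXQ$. No read meets both $P$ and $Q$. The weight $f$ is $4/3$ at the $L+k-1$ starts of reads meeting $P$, is $2/3$ at the $L+k-1$ starts of reads meeting $Q$, and is $1$ elsewhere. Thus $C(f)=\kappa_2(L+k-1)/G$, and Lemma 2 gives $c\ge(\ell-2)/((\ell+1)\kappa_2)$.

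*Case $\rho\ge2$.* Use $s_2$, $\hat G=2G$ and the primitive genome $t=XPXPXQXQ$. Now $f\equiv1$, so no $N$ suffices once $\epsilon<1/4$, although (1) is finite.

Letting $\ell\to\infty$ completes the proof. ∎

## B Proofs for algorithms

### B.1 Proof of Lemma 5

Take an occurrence of a nonempty heavy word, together with two other occurrences. Extend all three in both directions while they agree. This stops because $s$ is primitive, and it produces a triple repeat. By (b), the original occurrence is bridged. Condition (c) handles the empty word. So every window of $s$ contains a read start. Together with (a), this proves (i).

At rate $\lambda_0$, therefore, all windows contain read starts with probability at least $1-\epsilon$. For one window this gives $e^{-\lambda_0|W|}\le\epsilon$. For disjoint windows, independence gives $\prod_W(1-e^{-\lambda_0|W|})\ge1-\epsilon$. The sum in (ii) is then at most $-\ln(1-\epsilon)\le2\epsilon$. ∎

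### B.2 Proof of Theorem 6

Here "heavy" always refers to $s$. Assume that $|t|\le|s|$ and that every word $awb$ of $t$ with $w$ heavy occurs in $s$. We show that $t=s$. Every bridge of $s$ lies in a read, so it occurs in $t$ and has length at most $L$.

**Anchors.** The *anchor* at a position of $s$ or $t$ is the shortest non-heavy word starting there. Let $v$ be an anchor and $a$ the preceding letter. Then $av$ has the form $awb$ with $w$ heavy, so it occurs in $s$. As $av$ is not heavy, the anchor at the preceding position is a prefix of $av$ and is determined by it.

Call an anchor a *fork* if two different letters precede it in $s$. The forks are exactly the shortest non-heavy prefixes of twins, and each determines its twin. When we read backwards in either genome, the letters and anchors are forced until we meet a fork.

If there is no fork, reading backwards from a common anchor gives the same infinite sequence in $s$ and $t$. Then $t$ is a power of $s$, and $t=s$.

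**Pieces.** Otherwise cut both genomes just before each fork. Each cut lies just after the first letter of an entrance. This entrance determines the preceding piece, including the fork at which the piece begins. The genome $s$ has one piece for each entrance. Since $t$ contains every entrance, it uses every piece at least once. Since $|t|\le|s|$, it uses each exactly once.

At each twin, two pieces end and two begin. The genome $t$ joins them either as $s$ does or crosswise.

**Crossed twins are unspanned.** Let $X$ be crossed, with copies $aXb$ and $a'Xb'$ in $s$. Consider the piece beginning at the first copy, extended by the fork that follows it. This word contains an entrance, so it occurs only once in $s$. It is therefore longer than $X$ and begins with $Xb$. In $t$ it is preceded by $a'$. So $t$ contains $a'Xb$, and similarly $aXb'$. Each entrance of $X$ occurs only once in $t$, so $t$ contains neither $aXb$ nor $a'Xb'$. Hence no read spans $X$.

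**No twin is crossed.** By support, no two crossed twins are interleaved. If any twin is crossed, choose a shortest arc of $s$ joining the two starts of a crossed twin. No other crossed twin starts inside this arc. The pieces in the arc therefore close into a cycle in $t$ that omits the remaining pieces, which is impossible. So $t=s$. ∎

### B.3 Proof of Theorem 7 (LengthCheck)

If the true genome $s$ is primitive, $|s|=\hat G$ and $N\ge(1+\gamma)N_{\rm MB}(s)$, Lemma 5 shows that the algorithm outputs $s$ whenever (a)–(c) hold. It remains to prove validity.

Fix $t$ with $|t|\le\hat G$. A word $x$ of $t$ is missed by all reads with probability at most $e^{-\lambda\delta(x)}$. Define $\eta\in(0,1/2)$, $\lambda_1$ and $\epsilon_1$ by
$$\lambda_1=(1-2\eta)\lambda=(1+\gamma/2)\lambda_0,\qquad\epsilon_1=\epsilon^{1+\gamma/2}.$$
We may assume $\lambda_0L\ge h$, since otherwise the algorithm always abstains. Except with probability $4\epsilon_1$, each of the at most four letters used in $t$ then appears in a read.

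**Dangerous words.** Call a word $awb$ of $t$ *dangerous* if its slack is at least $h/\lambda_0$ and $t$ contains at least three different words of the form $a'wb'$. This depends only on $t$ and the parameters.

Suppose all letters are seen and the output is $s\ne t$. Take a shortest word $awb$ provided by Theorem 6. Both $aw$ and $wb$ occur in $s$: by minimality if $w$ is nonempty, and because all letters are seen if it is empty. So $s$ has bridges $awb'$ and $a'wb$, with $a'\ne a$ and $b'\ne b$. They occur in reads, hence in $t$, and Step 4 bounds their slack from below by $h/\lambda_0$. Thus $awb$ is dangerous. Being absent from $s$, it is missed by all reads.

**Thinning.** Go through the dangerous words in any fixed order. *Keep* a word $x$ unless it is a substring of $y^+$ for a previously kept word $y$. When $x$ is kept, define $x^+$ by extending one occurrence of $x$ in $t$ by $\lfloor\eta\delta(x)\rfloor$ letters on each side.

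Give each kept word the weight $e^{-\lambda_1\delta(x)}\le\epsilon_1$, and let $S$ be the total weight. The weight of $x$ bounds the probability that $x^+$ is missed. Hence
$$\mathbb P(\text{some dangerous word is missed})\le S.\tag{2}$$

For each kept word $x=awb$, fix two other words $a'wb'$ of $t$. Call $x$ *exposed* if these two words and $x^+$ all occur in reads. Each kept word is exposed with probability at least $1-3\epsilon_1$.

**Claim.** *If the algorithm outputs a genome $s$, the exposed words have total weight at most $D\epsilon_1$, where $D=8\lceil2/\eta\rceil^2$.*

All reads occur in $s$, so an exposed word $x$ is a bridge of $s$. Choose an occurrence of $x^+$ in $s$, and let $W_x$ be the window of the central copy of $x$. By Step 3, $W_x$ meets some $V\in\mathcal V$ with $|V|\le|W_x|$, as in the Vitali covering lemma. It therefore contains an endpoint of $V$.

Fix $V$, an endpoint $z$, and an integer $i\ge0$. Consider the exposed words with $z\in W_x$ and $2^i|V|\le|W_x|<2^{i+1}|V|$. Write $W_x=[z-\alpha_x,z+\beta_x]$, so that $x$ occupies $[z+\beta_x,\,z-\alpha_x+L-1]$. The points $(\alpha_x,\beta_x)$ lie in a square of side $2^{i+1}|V|$. Cover it by $\lceil2/\eta\rceil^2$ squares of side $\eta2^i|V|$.

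Suppose $x$ was kept before $y$ and their points share a small square. Then the corresponding ends of their occurrences differ by at most $\lfloor\eta\delta(x)\rfloor$. So $y$ is a substring of $x^+$, contrary to its being kept. Each small square thus holds at most one point. Using Step 4, for $\epsilon\le1/2$ the exposed weight is at most
$$2\lceil2/\eta\rceil^2\sum_{V\in\mathcal V}\sum_{i\ge0}e^{-\lambda_12^i|V|}\le4\lceil2/\eta\rceil^2\,\epsilon^{\gamma/2}\sum_{V\in\mathcal V}e^{-\lambda_0|V|}\le D\epsilon_1.$$
This proves the claim.

**Conclusion.** If $S\le2D\epsilon_1$, then (2) bounds the probability of a wrong output by $(4+2D)\epsilon_1$. If $S>2D\epsilon_1$, any output at all requires the unexposed words to have weight above $S/2$. Their expected weight is at most $3\epsilon_1S$, so Markov's inequality bounds this probability by $6\epsilon_1$. Both bounds are at most $\epsilon$ once $\epsilon$ is small in terms of $\gamma$ alone. ∎

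### B.4 Proof of Theorem 8 (DepthCheck)

Choose $\eta>0$ so that
$$(1+\gamma)\Big(1-\frac{2\eta}{\kappa_1}\Big)\ge1+\frac\gamma2,\qquad(1+2\eta)\rho<\begin{cases}3/2&\text{if }\rho<3/2,\\2&\text{otherwise.}\end{cases}\tag{3}$$
Take $M=16/\eta^2$, and take $\epsilon$ small enough that $h\ge4/\eta^2$. Put $\tau=1/\ln2$, and note that
$$\kappa_1=\tau\ln\tau-\tau+1=\tau\ln(\tau/2)-\tau+2.$$
Let $\theta$ attain the maximum defining $\kappa_2$.

We use the following identity repeatedly. If reads start at rate $\nu$ per position and a read starting at $i$ is given a factor $\varphi(i)\ge0$, then
$$\mathbb E\prod_{\text{reads}}\varphi=\exp\Big(\nu\sum_i(\varphi(i)-1)\Big).\tag{4}$$

#### B.4.1 Structure of a candidate

Call $s$ *admissible* if it meets all requirements of Step 2 other than support. This does not depend on the reads. Since $c/\rho>6$, every bridge of an admissible genome has slack $\delta\ge6h\hat G/N>2(g-1)$. Hence
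$$\delta\ge2g-1,\qquad N\ge h\hat G/L\ge Mh.\tag{5}$$
So bridges have length at most $K$, and no $(K-1)$-mer is heavy.

The nodes of $\Gamma(s)$ with in-degree two are therefore the first $(K-1)$-mers of the long twins. Those with out-degree two are their last $(K-1)$-mers. If there is no long twin, $\Gamma(s)$ is a cycle that $s$ traverses once. Otherwise the segments are of two kinds:

- A *double* segment consists of the $K$-mers of a twin of length at least $K$. It begins at a node of in-degree two and out-degree one, and $s$ traverses it twice.
- A *single* segment runs from a node of out-degree two to a node of in-degree two, and $s$ traverses it once. Its last edge begins with an entrance of a long twin, and is the only edge that begins with that entrance.

In particular, the labelled graph $\Gamma(s)$ determines $n_s(y)$ for all $|y|\le K$. It thus determines $|s|$, the entrances of the long twins, and the numbers $p_j$. **Admissible genomes with the same graph give the same tests in Steps 3–5.**

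Next let $j''<j<j'$ be consecutive starts of copies of long twins, with the circle unrolled. Let the entrance at $j'$ have slack $\delta$. It occupies $[j'-1,\,j'+L-1-\delta]$, and its window is $[j'-\delta,\,j'-1]$. The $(K-1)$-mer at $j$ occurs twice, so it cannot contain this entrance. Therefore $j+L-g-1<j'+L-1-\delta$, that is,
$$j'-\delta>j-g.$$
By (5), consecutive starts are at least $g$ apart. The window therefore lies in the open interval $(j'',j')$. The number of starts is even, so taking alternate starts divides these windows into **two families of pairwise disjoint windows**.

There are at most $\hat G/g\le N/(3h)$ starts, and at most three segments per long twin. So the number of segments is $m\le1+N/(2h)$.

Suppose the $Y_j$ are independent Poisson variables whose means sum to $N$. Use $e^u-1-u\le u^2$ at $u=\pm\eta/2$, and take a union bound over the $2^m$ choices of signs. With (5), this gives
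$$\mathbb P\Big(\sum_j|Y_j-\mathbb EY_j|>\eta N\Big)\le2^me^{-\eta^2N/4}\le2e^{-\eta^2N/8}\le2\epsilon^2.\tag{6}$$

#### B.4.2 Reconstruction

Let the true genome $s$ be primitive, with $\hat G/\rho\le|s|\le\hat G$ and $N\ge cN_{\rm MB}(s)$. Put $\lambda=N/|s|$ and $\lambda_0=\lambda/c$. By Lemma 5(ii), $s$ is admissible.

As $c>10$, the first half contains five independent samples of mean $N_{\rm MB}(s)$. Conditions (a)–(c) persist when reads are added. So, except with probability $\epsilon^5$, the candidate is $s$ and passes Step 2. We now bound the unconditional probability that the fixed genome $s$ fails a later test.

Let $x,x'$ be the entrances of a long twin, and put $\mu=\lambda\delta(x)=\lambda\delta(x')$. The count $Y(x)$ is Poisson with mean $\mu$, so
$$\mathbb P(Y(x)>\tau\mu)\le\tau^{-\tau\mu}e^{(\tau-1)\mu}=e^{-\kappa_1\mu}.$$

For Step 4, put $A=(4/3)^\theta$ and $B=(2/3)^\theta$. Since $AB-1\le(A-1)+(B-1)$, identity (4) gives, even if the two windows overlap,
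$$\mathbb P\big(A^{Y(x)}B^{Y(x')}>1\big)\le e^{(A+B-2)\mu}=e^{-\kappa_2\mu}.$$

Each such test that the algorithm performs thus fails with probability at most $e^{-(1+\gamma)\lambda_0\delta(x)}\le\epsilon^\gamma e^{-\lambda_0\delta(x)}$. There are at most two tests per entrance. Applying Lemma 5(ii) to the two disjoint families bounds their total failure probability by $8\epsilon^{1+\gamma}$. Step 5 is covered by (6). The overall failure probability is at most $\epsilon^5+8\epsilon^{1+\gamma}+2\epsilon^2$, which is at most $\epsilon$ for small $\epsilon$.

#### B.4.3 Validity

Fix any genome $t$ with $|t|\le\hat G$. Call an admissible genome *close* if it contains every $K$-mer of $t$ and all its bridges occur in $t$.

**Candidates that are not close.** The bridges of any output occur in reads, hence in $t$. Condition on the first half of the reads. If the candidate lacks a $K$-mer of $t$, fix one such word. It has slack $g$, so the second half misses it with probability at most $e^{-gN/(2\hat G)}\le\epsilon^{3/2}$. This bounds the probability of an output that is not close.

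**All close genomes have graph $\Gamma(t)$.** Suppose a close genome $s$ has a word of length at most $K$ that is absent from $t$, and take a shortest one. Words of $s$ of length two are bridges, so this word has the form $awb$, with $aw$ and $wb$ occurring in $t$. Then $t$ contains $awb'$ and $a'wb$ for some $a'\ne a$ and $b'\ne b$, and so does $s$. Hence $w$ is heavy in $s$ and $awb$ is a bridge. This is a contradiction.

By B.4.1, all close genomes therefore share one length $G$, one rate $\lambda=N/G$ and one set of tests. These are determined by $t$ and the parameters, before any reads are drawn. If no close genome exists, we are done. Otherwise put $r=|t|/G\le\rho$.

If $r\le1$, Theorem 6 shows that any close output equals $t$, because a word $awb$ with $w$ heavy has length at most $K$. Assume from now on that $r>1$. We bound the probability that any close genome is output. Reads from $t$ start at rate $\lambda/r$.

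The genome $t$ is a closed walk using every edge of the common graph. This graph is not a cycle, since $r$ is not an integer. Let $\omega_j$ be the number of times $t$ traverses segment $j$, divided by the corresponding number for a close genome. A double segment is fed by two single segments, so $\omega_j\in\{1,\frac32,2,\dots\}$.

If $t$ traversed every single segment once, we would have $r=1$. So **some entrance of a long twin occurs at least twice in $t$**. A read containing two occurrences of this entrance lies in no close genome, and so prevents a close output.

Under $t$ we have $\mathbb EY_j=Np_j\omega_j/r$. If $\sum_jp_j|\omega_j/r-1|>2\eta$, then by (6) Step 5 passes with probability at most $2\epsilon^2$. Otherwise some $j$ has $|\omega_j/r-1|\le2\eta$. By (3), there are two cases.

**Case $\omega_j=1$.** Here $1/r\ge1-2\eta$. Fix an entrance $x$ of a long twin together with two of its occurrences in $t$, and put $\mu=\lambda\delta(x)\ge ch$. Give a read the factor $1$, $\tau/2$ or $0$, according as it covers neither, one or both of these occurrences. Since $-1\le2(\tau/2-1)$,
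$$\sum_i(\varphi(i)-1)\le-(2-\tau)\,\delta(x).$$
A close output requires that $Y(x)\le\tau\mu$ and that no factor is zero. The product of the factors is then at least $(\tau/2)^{\tau\mu}$. By Markov's inequality, (4) and (3), this has probability at most
$$\exp\Big(-\mu\Big[\tau\ln\frac\tau2+\frac{2-\tau}r\Big]\Big)\le e^{-(\kappa_1-2\eta)\mu}\le\epsilon^{1+\gamma/2}.$$

**Case $\omega_j=3/2$.** By (3), $\rho\ge3/2$, so Step 4 is performed. Also $3/(2r)\ge1-2\eta$. Segment $j$ is double and $t$ traverses it three times. So the entrances $x,x'$ of its twin, suitably ordered, occur in $t$ exactly twice and exactly once. Put $\mu=\lambda\delta(x)\ge ch$ and
$$A=(4/3)^{\theta-1}\in[3/4,1],\qquad B=(2/3)^{\theta-1}\ge1.$$

Consider a read covering $d$ occurrences of $x$ and $d'$ of $x'$. Give it the factor $A^dB^{d'}$ if $d\le1$, and $0$ if $d=2$. In all cases
$$\varphi-1\le d(A-1)+d'(B-1).$$
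A close output requires that no factor is zero and, by Step 4, that $A^{Y(x)}B^{Y(x')}\ge1$. The product of the factors is then at least one. Since $2A+B-3=-\frac32\kappa_2$, identity (4) bounds the probability by
$$\exp\Big(\frac\mu r(2A+B-3)\Big)\le e^{-(1-2\eta)\kappa_2\mu}\le\epsilon^{1+\gamma/2}.$$

In every case, the probability of a wrong output is at most $\epsilon^{3/2}+2\epsilon^2+\epsilon^{1+\gamma/2}$. This is at most $\epsilon$ once $\epsilon$ is small in terms of $\rho$ and $\gamma$ alone. ∎
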